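# The logical relations among eleven axioms for inconsistency indices, and an extension theorem for the first six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inconsistency of pairwise comparisons is measured by indices, and several axioms have been proposed for them. The five axioms of Brunelli and Fedrizzi, together with a sixth due to Brunelli, are known to be logically consistent and independent. We strengthen both statements. First, we add five later requirements: scale invariance, quasi-convexity, non-strict Pareto monotonicity, boundedness and monotonicity under submatrices. We determine exactly which combinations of satisfied and violated axioms can occur. For indices defined on matrices of all orders, 688 of the 2048 combinations occur. For the ten axioms that concern a single order $n$, the numbers are 216, 336 and 344 for $n=3$, $n=4$ and $n\ge5$. Second, we characterize the functions on a compact set of matrices of one order that extend to an index satisfying the first six axioms. Each such function is a uniform limit of indices that satisfy these axioms and are polynomials in the logarithms of the entries. As an application, Saaty's index is Pareto monotone if and only if $n\le4$.

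## 1 Introduction

In the Analytic Hierarchy Process (Saaty, 1977) and related methods, a decision maker rates alternatives two at a time. The judgments usually contradict one another to some degree, and an inconsistency index expresses this degree as a number. Since different indices can disagree, axioms have been used to say which functions are acceptable.

Brunelli and Fedrizzi (2015a, Theorem 1) proved that their five axioms are logically consistent and independent, and Brunelli (2017, Theorem 1) extended this to six. Further requirements were studied by Brunelli and Fedrizzi (2015b, 2024), Mazurek (2017), Koczkodaj and Urban (2018) and Csató (2018); Pant et al. (2024) give a survey. Brunelli and Fedrizzi (2019) and Fedrizzi et al. (2020) constructed families of indices satisfying the six axioms. The work closest to ours is that of Csató (2019). For three alternatives, he found implications among eight axioms, extracted an independent subsystem and characterized a ranking.

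These results leave two questions. First, of the 64 ways of declaring each of six axioms true or false, consistency and independence guarantee only seven. Following Moore (1910), axioms are called *completely independent* if all the ways can occur. Theorem 1 and its corollaries show that the six axioms are completely independent in every order, and they give all the relations that appear when five later axioms are added.

Second, consistency says that some index exists, but not which evaluations an index may make. Theorem 2 answers this for the six axioms on every compact set of matrices of a given order.

Sections 2 and 3 fix the notation. Section 4 contains the axioms and the two theorems. Section 5 treats three known indices and settles the two cases left open by Brunelli and Fedrizzi (2015a, Table 1). Section 6 concludes. The longer verifications are in the appendix.

## 2 Preliminaries

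A *pairwise comparison matrix* of order $n\ge3$ is a positive matrix $\mathbf A=(a_{ij})$ with $a_{ij}a_{ji}=1$. We identify it with $X=(\ln a_{ij})$, an element of the space $V$ of skew-symmetric matrices. The inner product on $V$ is $\langle X,Y\rangle=\sum_{i<j}x_{ij}y_{ij}$, with norm $\lVert\cdot\rVert$. An *index of order $n$* is any function $I:V\to\mathbb R$. Put

$$t_{ijk}(X)=x_{ij}+x_{jk}+x_{ki},\qquad \rho(X)=\Big(\sum_{i<j<k}t_{ijk}(X)^2\Big)^{1/2}.$$

The function $\rho$ is a seminorm. Its kernel is the subspace $\mathcal C=\{(u_i-u_j):u\in\mathbb R^n\}$ of *consistent* matrices. Let $Z=\mathcal C^\perp$, the space of matrices in $V$ with zero row sums, and let $\Pi$ be the orthogonal projection onto $Z$.

For $p\ne q$, the matrix $E_{pq}$ has $1$ in position $(p,q)$, $-1$ in position $(q,p)$ and zeros elsewhere. For $C\in\mathcal C$,

$$\rho(C+sE_{pq})=\sqrt{n-2}\,\lvert s\rvert. \tag{1}$$

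The group $G=S_n\times\{\pm1\}$ acts on $V$ by $X\mapsto\pm PXP^{\mathrm T}$, where $P$ is a permutation matrix. It preserves $\lVert\cdot\rVert$, $\rho$, $\mathcal C$ and $Z$. We write $a_+=\max\{a,0\}$.

## 3 Inconsistency indices

Three indices from the literature will be examined.

**Definition 1** (Saaty, 1977). $CI(\mathbf A)=(\lambda_{\max}-n)/(n-1)$, where $\lambda_{\max}$ is the Perron eigenvalue of $\mathbf A$.

**Definition 2** (Golden and Wang, 1989). $GW(\mathbf A)=\frac1n\sum_{i,j}\lvert\bar a_{ij}-\bar w_i\rvert$. Here $(\bar a_{ij})$ is $\mathbf A$ with each column scaled to sum 1, and $\bar w$ is the vector of row geometric means, or the Perron vector, scaled to sum 1.

**Definition 3** (Ramík and Korviny, 2010). For matrices with entries in $[1/\sigma,\sigma]$, let $NI_n^\sigma(\mathbf A)=\gamma_n^\sigma\max_{i,j}\lvert w_i/w_j-a_{ij}\rvert$. Here $w$ is the vector of row geometric means, and $\gamma_n^\sigma>0$ depends only on $n$ and $\sigma$.

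## 4 Axioms

### Axioms 1–6: The basic system

Axioms A1–A5 are those of Brunelli and Fedrizzi (2015a), and A6 is that of Brunelli (2017).

- **A1.** There is $\nu$ such that $I=\nu$ on $\mathcal C$ and $I>\nu$ elsewhere.
- **A2.** $I(PXP^{\mathrm T})=I(X)$ for all permutation matrices $P$.
- **A3.** $I(bX)\ge I(X)$ for all $b\ge1$.
- **A4.** $I(C+bsE_{pq})\ge I(C+sE_{pq})$ whenever $C\in\mathcal C$, $c_{pq}\ne0$, $s\ne0$ and $b\ge1$.
- **A5.** $I$ is continuous.
- **A6.** $I(-X)=I(X)$.

A1 incorporates the original convention that $\nu$ is the minimum. In A4, replacing $a_{pq}$ by $a_{pq}^\delta$ corresponds to $s=(\delta-1)c_{pq}$.

### Axioms 7–11: Later requirements

- **A7** (scale invariance). $I(X+C)=I(X)$ for all $C\in\mathcal C$.
- **A8** (quasi-convexity). $I((1-\lambda)X+\lambda Y)\le\max\{I(X),I(Y)\}$ for $0\le\lambda\le1$.
- **A9** (Pareto monotonicity). If $\lvert t_{ijk}(X)\rvert\le\lvert t_{ijk}(Y)\rvert$ for all $i<j<k$, then $I(X)\le I(Y)$.
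- **A10** (boundedness). $I$ is bounded above.
- **A11** (monotonicity under submatrices). $I(X')\le I(X)$ for every principal submatrix $X'$ of $X$ of order at least 3.

A11 concerns indices defined on all orders at once. For such an index, the other axioms are required in every order, with a common $\nu$ in A1 and a common bound in A10.

### 4.1 Significance of the axioms

A7 says that rescaling an alternative does not affect inconsistency. For $n=3$ it amounts to the scale invariance and homogeneous treatment axioms of Csató (2018, 2019). For general $n$ it appears in Fedrizzi et al. (2020).

A8 is the upper boundary property of Brunelli and Fedrizzi (2015b): a geometric mean of several experts' matrices is no worse than the worst of them. A10 is due to Mazurek (2017) and A11 to Koczkodaj and Urban (2018).

A9 is a non-strict form of the Pareto principle advocated by Brunelli and Fedrizzi (2024). Our results concern the form stated here. The next example will separate it from the other axioms.

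**Example 1.** Let $B(\alpha,\beta)$ be the skew-symmetric matrix of order 5 with $b_{i,i+1}=\alpha$ and $b_{i,i+2}=\beta$, indices modulo 5. Every triple has the form $\{i,i+1,i+2\}$ or $\{i,i+1,i+3\}$, and

$$t_{i,i+1,i+2}=2\alpha-\beta,\qquad t_{i,i+1,i+3}=\alpha+2\beta .$$

Hence $X^*=B(5,0)$ and $Y^*=B(3,-4)$ have the same $\lvert t_{ijk}\rvert$ on every triple. This remains true in order $n>5$ if we add copies of the fifth alternative. The entries of $X^*$ along the cycle $1,2,3,4,5,1$ all equal 5, whereas no entry of $Y^*$ exceeds 4.

### 4.2 Logical consistency and independence

A *pattern* declares each axiom in a list true or false. An index *realizes* the pattern if it satisfies exactly the axioms declared true.

**Theorem 1.** *Fix $n\ge3$. A pattern for A1–A10 is realized by an index of order $n$ if and only if it obeys the rules of Table 1 that apply to $n$. There are 216 such patterns for $n=3$, 336 for $n=4$, and 344 for each $n\ge5$.*

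| Rule | Orders | Implication |
|---|---|---|
| R1 | all | A3 ∧ A7 ⇒ A4 |
| R2 | all | A1 ∧ A8 ⇒ A3 ∧ A4 |
| R3 | all | (A2 ∨ A6) ∧ A8 ⇒ A3 |
| R4 | all | A1 ∧ A5 ∧ A8 ⇒ A7 |
| R5 | all | A9 ⇒ A3 ∧ A6 ∧ A7 |
| R6 | $n\le4$ | A2 ∧ A6 ∧ A7 ∧ A8 ⇒ A9 |
| R7 | $n=3$ | A7 ⇒ (A2 ⇔ A6) ∧ (A3 ⇔ A4) |
| R8 | $n=3$ | A3 ∧ A7 ∧ (A1 ∨ A5 ∨ A9) ⇒ A8 |

*Table 1: The relations among the axioms.*

Parts of R7 are essentially Lemmas 1 and 2 of Csató (2019). Every rule is vacuous when A7, A8 and A9 are false. This gives the following strengthening of the theorems of Brunelli and Fedrizzi (2015a) and Brunelli (2017).

**Corollary 1.** *In every order $n\ge3$, the axioms A1–A6 and A10 are completely independent.*

**Corollary 2.** *A pattern for A1–A11 is realized by an index defined on all orders if and only if it obeys R1–R5. There are 688 such patterns.*

The proof of Theorem 1 rests on three propositions. The first and third are proved in the appendix, as is Corollary 2.

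**Proposition 1.** *Every index of order $n$ obeys the rules that apply to $n$.*

Call $I$ *regular* if it is continuous and $\rho/c\le I\le c\rho$ for some $c\ge1$. A regular index satisfies A1 and A5. Its *failure set* $F(I)\subseteq\{2,3,4,6,7,8,9\}$ records which of these seven axioms it violates. For instance, $F(\rho)=\emptyset$.

**Proposition 2.** *If $I$ and $J$ are regular, there is a regular $L$ with $F(L)=F(I)\cup F(J)$.*

*Proof.* Each of the seven axioms is a family of inequalities

$$I(X)\le\max\{I(Y),I(Y')\}, \tag{2}$$

where $(X,Y,Y')$ ranges over a set invariant under positive scaling, and $Y=Y'$ is allowed. Such an axiom is preserved by maxima, by non-decreasing transformations of the values, and by dilations of $V$.

Choose finite sets $S_I$ and $S_J$ containing a violating triple for each axiom in $F(I)$ and $F(J)$, respectively. Let $J\le c\rho$, and take $a>0$ exceeding $c\rho$ on $S_I$. For $\lambda>0$, the index $J_\lambda(X)=\lambda J(X/\lambda)$ satisfies $J_\lambda\le c\rho$. It has failure set $F(J)$, with violating triples in $\lambda S_J$.

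Choose $\lambda$ so that $J_\lambda>a$ at the inconsistent points of $\lambda S_J$. Then choose $M>0$ so that $M(J_\lambda-a)>I$ at those points. The index

$$L=\max\{I,\;M(J_\lambda-a)\}$$

is regular and satisfies each of the seven axioms that both $I$ and $J$ satisfy. It equals $I$ on $S_I$, and it orders the points of $\lambda S_J$ as $J_\lambda$ does. So all the violations persist. ∎

To break symmetries, fix an inconsistent unit vector $W$ with $gW\ne W$ for every $g\in G$ other than the identity. For $n\ge4$ we also require that $W\in Z$ and that $W$ is not a multiple of any $\Pi E_{pq}$.

Such a $W$ exists. For $n\ge4$, an element of $G$ fixing $Z$ pointwise fixes every $E_{ij}+E_{jk}+E_{ki}$. Its permutation therefore preserves every triple and is trivial, and then its sign is $+$. Since $\dim Z\ge3$, only finitely many proper subspaces of $Z$ must be avoided. For $n=3$, argue likewise with $V$ and the $E_{pq}$.

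For $T\subseteq\{2,6\}$, let $G_T$ be the subgroup generated by the permutations if $2\notin T$ and by $-1$ if $6\notin T$. Put

$$\sigma_T(X)=\max_{g\in G_T}\langle gW,X\rangle_+,\qquad N_T(X)=\lVert X\rVert+\sigma_T(X)+2\rho(X).$$

The function $\sigma_T$ is convex, positively homogeneous, 1-Lipschitz and $G_T$-invariant. Moreover, $\sigma_T(gW)=1$ exactly when $g\in G_T$. Thus, of A2 and A6, the index $N_T$ violates exactly those listed in $T$. It satisfies A3 and A8. It satisfies A4 by (1), because $\lVert\cdot\rVert+\sigma_T$ is 2-Lipschitz.

**Proposition 3.** *For suitable constants $\eta,M>0$, the indices of Table 2 are regular and have the stated failure sets.*

| Row | Orders | Index (equal to 0 on $\mathcal C$) | Failure set |
|---|---|---|---|
| 1 | all | $\rho\cdot\big(2-1/(1+N_T)\big)$ | $T\cup\{7,8,9\}$ |
| 2 | all | $\rho+\min\{\rho,(1-\lVert X\rVert)_+\}$ | $\{3,7,8,9\}$ |
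| 3 | all | $\rho\cdot\big(1+M(\tfrac12-\rho/\lVert X\rVert)_+\big)$ | $\{4,7,8,9\}$ |
| 4 | all | $\rho\cdot(2+\cos\pi\rho)$ | $\{3,4,8,9\}$ |
| 5 | $3$ | $\rho+(t_{123})_+$ | $\{2,6,9\}$ |
| 6 | $\ge4$ | $\rho+\lvert t_{123}\rvert$ | $\{2\}$ |
| 7 | $\ge4$ | $\big(\sum\lvert t_{ijk}\rvert^{1/2}\big)^2$ | $\{8\}$ |
| 8 | $\ge4$ | $\rho+\sigma_{\{6\}}$ | $\{6,9\}$ |
| 9 | $\ge4$ | $\rho+M\big(\eta-\min_{g\in G}\lVert\Pi X-gW\rVert\big)_+$ | $\{3,8,9\}$ |
| 10 | $4$ | $\rho+\lvert t_{123}+t_{124}\rvert$ | $\{2,9\}$ |
| 11 | $4$ | $\rho^3/\big(\sum\lvert t_{ijk}\rvert\big)^2$ | $\{8,9\}$ |
| 12 | $\ge5$ | $\min_{C\in\mathcal C}\max_{i,j}\lvert x_{ij}-c_{ij}\rvert$ | $\{9\}$ |

*Table 2: Basic indices. Sums run over $i<j<k$.*

*Proof of Theorem 1.* Necessity is Proposition 1. For sufficiency, take a pattern for A1–A9 that obeys the rules. We realize it by an index $I$ that is unbounded above. Strictly increasing transformations do not affect A1–A4 or A6–A9, so $\arctan I$ then realizes the same pattern together with A10.

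**Step 1: A1 and A5 are true.** Let $F$ be the set of false axioms. By Propositions 2 and 3, it suffices to write $F$ as a union, possibly empty, of sets from Table 2. The rules give three facts:

- if $4\in F$, then $3\in F$ or $7\in F$;
- if $F$ meets $\{3,4,7\}$, then $8,9\in F$;
- if $6\in F$, then $9\in F$.

Let $n\ge4$. The elements $2,3,6,7,8$, when present, are covered within $F$ by rows 6, 9, 8, 1 (with $T=\emptyset$) and 7, respectively. The element 4 is covered by row 3 or 4. The element 9 is covered by row 12 if $n\ge5$. If $n=4$ and $9\in F$, then R6 puts one of $2,6,7,8$ in $F$, and row 10, 8, 1 or 11 applies.

Let $n=3$. If $7\in F$, rows 1–3 suffice. If $7\notin F$, then by R2, R7 and R8 each of $\{2,6\}$ and $\{3,4,8\}$ lies in $F$ or is disjoint from it. By R5 and R6, $9\in F$ exactly when one of them lies in $F$. So rows 4 and 5 suffice.

**Step 2: removing A1 or A5.** If $I$ is regular and $\varepsilon>0$, then $\max\{I,\varepsilon\}$ is continuous and violates A1. It keeps every axiom of the form (2). For small $\varepsilon$ it also keeps a violation of each failed one, because $I(X)>0$ in a violating triple.

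If $I$ is continuous and unbounded above, choose a value $a>0$ of $I$ and add 1 to $I$ wherever $I>a$. This is a strictly increasing transformation. It destroys A5, since the range is no longer an interval, and it affects no other axiom.

We have now realized every pattern that still obeys the rules when A1 and A5 are declared true.

**Step 3: the remaining patterns.** Here declaring A1 and A5 true breaks R2, R4 or R8. By R1, either A8 is true and one of A3, A7 is false, or else $n=3$, A3 and A7 are true, and A8 is false. In both situations A9 is false, by R5 or R8. Let $T$ list the false axioms among A2 and A6. There are four cases.

*(a) A1, A3, A8 true and A7 false.* The rules force A4 true and A5 false. Let $r=\rho(W)$ and let $S$ be the convex hull of $G_TW$. Put $I=\rho$ on $\{\rho<r\}\cup S$ and $I=\rho+1$ elsewhere.

Each sublevel set of $I$ is either a sublevel set of $\rho$ or $\{\rho<r\}\cup S$. The latter is convex because $S$ is a convex subset of $\{\rho\le r\}$. Thus A1 and A8 hold, and R2 gives A3 and A4.

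We have $I(W)=r$, while $I(W+C)=r+1$ for large $C\in\mathcal C$, so A7 fails. The index is $G_T$-invariant. For $g\notin G_T$ we have $I(gW)=r+1$, since a unit vector is not a convex combination of other unit vectors. So the pattern is realized.

*(b) A3, A8 true and A1, A7 false.* If A4 is true, use $N_T$. Otherwise use $\lVert X\rVert+\varepsilon\sigma_T$. This violates A4 for small $\varepsilon>0$, because $\lVert C-E_{12}\rVert<\lVert C-\frac12E_{12}\rVert$ when $c_{12}=1$. Neither index is constant on $\mathcal C$, so A1 and A7 fail. Step 2 removes A5 if required.

*(c) A8 true and A3 false.* The rules force A1, A2 and A6 false. We use one of four continuous convex functions:

- $x_{12}$, if A4 and A7 are false;
- $x_{12}+\rho$, if A4 is true and A7 is false (see (1));
- $t_{123}$, if A4 is false and A7 is true;
- $\lVert\Pi X\rVert-\lambda\langle W,X\rangle$, if both are true.

In the last case $n\ge4$ by R7. The strict Cauchy–Schwarz inequality lets us take $\lambda>1$ with $\lambda\lvert\langle W,E_{pq}\rangle\rvert\le\lVert\Pi E_{pq}\rVert$ for all $p\ne q$, and this gives A4. All four functions are positively homogeneous and take a negative value, so they violate A3. Step 2 removes A5 if required.

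*(d) $n=3$, A3, A7 true and A8 false.* The rules force A4 true, A1 and A5 false, and A2 ⇔ A6. Take $\rho$ or $\rho+(t_{123})_+$, according as A2 is true or false, and change its value on $\mathcal C$ to 1. A3 and A7 persist, and A8 fails at the midpoint of $\pm\frac14E_{12}$.

**Step 4: counting.** If A7 is false, so is A9. There are then 64 patterns without A8, and $4+16+4$ with it (cases a, b, c), which makes 88.

If A7 is true and $n\ge5$, there are 16 patterns with A9. Without A9 there are 48 with A8 false, 16 with A8 and A3 true, and 4 in case (c). The total is 172. For $n=4$, R6 removes four, leaving 168.

For $n=3$ and A7 true, there are 8 patterns with A3 and A8 both true, 8 with both false, and 2 for each mixed choice. The total is 108. Finally, A10 doubles each total. ∎

### 4.3 Consistency with prescribed values

Call an index *admissible* if it satisfies A1–A6 with $\nu=0$. The normalization only subtracts a constant.

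For inconsistent $X$, an *outlier* of $X$ is a matrix $D=sE_{pq}$ with $X-D\in\mathcal C$. Let $\Delta(X)$ consist of $X$ and its outliers, and let $\Gamma(X)$ be the set of non-negative linear combinations of $\Delta(X)$. For $n=3$ there are three outliers. For $n\ge4$ there is at most one, since the inconsistent triples determine $\{p,q\}$.

**Definition 4.** Write $X\preceq Y$ if $X$ is consistent, or if $X$ is inconsistent and $gY\in X+\Gamma(X)$ for some $g\in G$.

**Theorem 2.** *Fix $n\ge3$. Then $X\preceq Y$ if and only if $I(X)\le I(Y)$ for every admissible $I$.*

*More generally, let $K\subset V$ be compact, and let $f:K\to[0,\infty)$ be continuous and vanish exactly on $K\cap\mathcal C$. The following are equivalent:*

1. *$f(X)\le f(Y)$ whenever $X,Y\in K$ and $X\preceq Y$;*
2. *$f$ is the restriction of an admissible index;*
3. *$f$ is a uniform limit on $K$ of polynomials in the $x_{ij}$ that are admissible on all of $V$.*

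*If $K$ is a finite set of inconsistent matrices from distinct $G$-orbits, then $f$ is the restriction of an admissible polynomial if and only if $f(X)<f(Y)$ for all distinct $X,Y\in K$ with $X\preceq Y$.*

**Example 2.** Let $n\ge4$. Take finitely many inconsistent matrices without outliers, none of them a multiple of a relabelled copy of another. Almost every finite family is of this kind. No two members are related by $\preceq$, so any positive values can be assigned to them by an admissible polynomial.

Extension and approximation of monotone functions are well studied for general ordered spaces; see Nachbin (1965), Besnard (2012) and Minguzzi (2013, 2025). The compactness argument in our proof follows that tradition. The work specific to this setting is to identify $\preceq$ and to make the polynomials satisfy the axioms on the whole non-compact space $V$.

## 5 On the satisfaction of the axioms

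Rule R6 and Example 1 give an exact threshold for Saaty's index.

**Proposition 4.** *In order $n\ge3$, the index $CI$ satisfies A9 if and only if $n\le4$.*

Brunelli and Fedrizzi (2015a) left open whether $NI_n^\sigma$ satisfies A3 and whether $GW$ satisfies A4.

**Proposition 5.** *For fixed $\sigma$, the index $NI_n^\sigma$ satisfies A3 on its domain. The index $GW$ violates A4 in order 3, with either choice of priority vector.*

## 6 Discussion and Future Research

Under A1 and A5, quasi-convexity alone yields A3, A4 and scale invariance. A requirement introduced for group decisions therefore contains both original monotonicity axioms. With A2 and A6 added, it also yields Pareto monotonicity, but only for three or four alternatives.

Our list omits the strict versions of the monotonicity axioms and some other proposals, such as the reducibility of Csató (2018). Adding them would require a new classification. We also do not know an explicit analogue of Theorem 2 for A1–A9.

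### 6.1 Conclusions

Every propositional relation among A1–A10 in a fixed order follows from Table 1. For indices on all orders, every such relation among A1–A11 follows from R1–R5. The first six axioms obey no relation among themselves, and the comparisons they force between matrices of the same order are exactly those of Definition 4.

## Appendix

### Proof of Proposition 1

**R1.** We have $I(C+bsE_{pq})=I(bsE_{pq})\ge I(sE_{pq})=I(C+sE_{pq})$.

**R2.** The point $X$ lies on the segment from $0$ to $bX$, and $C+sE_{pq}$ lies on the segment from $C$ to $C+bsE_{pq}$. Since $I$ is minimal at $0$ and at $C$, A8 gives A3 and A4.

**R3.** The matrix $0$ is the average of $X$ and $-X$, and also the average of all the $PXP^{\mathrm T}$. So $I(0)\le I(X)$ for every $X$, and A3 follows as in R2.

**R4.** We use the recession argument of convex analysis (Rockafellar, 1970, Section 8). For $C\in\mathcal C$ and $0<\lambda<1$,

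$$I\big((1-\lambda)X+\lambda(C/\lambda)\big)\le\max\{I(X),\nu\}=I(X).$$

Letting $\lambda\to0$ gives $I(X+C)\le I(X)$. Applying this to $X+C$ and $-C$ gives equality.

**R5.** Passing from $X$ to $-X$ or $X+C$ preserves every $\lvert t_{ijk}\rvert$. Passing to $bX$ multiplies each by $b$.

**R6–R8 for $n=3$.** Under A7, $I=\varphi(t_{123})$ for some $\varphi$. A permutation multiplies $t_{123}$ by its sign, so A2 and A6 both say that $\varphi$ is even. A3 and A4 both say that $\varphi$ is non-increasing on $(-\infty,0)$ and non-decreasing on $(0,\infty)$. This proves R7.

Given this monotonicity, each of A1, A5 and A9 makes $\varphi(0)$ the minimum, so $\varphi$ is quasi-convex. This proves R8. An even quasi-convex $\varphi$ is non-decreasing in $\lvert t_{123}\rvert$, which proves R6.

**R6 for $n=4$.** The map $X\mapsto\tau=(t_{234},-t_{134},t_{124},-t_{123})$ identifies $V/\mathcal C$ with the vectors in $\mathbb R^4$ of sum zero. Exchanging alternatives $i$ and $i+1$ exchanges $\tau_i$ and $\tau_{i+1}$ and changes all signs. So $I$ is a quasi-convex function of $\tau$, invariant under permutations and under $\tau\mapsto-\tau$.

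Introduce linear coordinates $y\in\mathbb R^3$ by

$$\tau=(y_1+y_2+y_3,\;y_1-y_2-y_3,\;-y_1+y_2-y_3,\;-y_1-y_2+y_3).$$

Permuting the $y_i$ permutes $\tau_2,\tau_3,\tau_4$. Changing the sign of $y_1$ sends $\tau$ to $-(\tau_2,\tau_1,\tau_4,\tau_3)$. Hence signed permutations of $y$ preserve both $I$ and the multiset of the $\lvert\tau_i\rvert$, and we may assume $y_1\ge y_2\ge y_3\ge0$.

The three largest $\lvert\tau_i\rvert$, in decreasing order, are then

$$d_1=y_1+y_2+y_3,\qquad d_2=y_1+y_2-y_3,\qquad d_3=y_1-y_2+y_3 .$$

Consequently

$$y_1=\tfrac12(d_2+d_3),\qquad y_1+y_2=\tfrac12(d_1+d_2),\qquad y_1+y_2+y_3=d_1 .$$

Suppose that $\lvert t_{ijk}(X)\rvert\le\lvert t_{ijk}(X')\rvert$ on all triples. Then $d_i\le d_i'$, so each partial sum of $y$ is at most that of $y'$.

We finish with the dominance argument of Fan (1951). For $c\in\mathbb R^3$, let $c^*$ list the $\lvert c_i\rvert$ in decreasing order. Rearrangement and summation by parts give $c\cdot y\le c^*\cdot y\le c^*\cdot y'$. The last quantity is the product of $c$ with a signed permutation of $y'$. By separation, $y$ lies in the convex hull of the signed permutations of $y'$. Now A8 gives $I(X)\le I(X')$. ∎

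### Proof of Proposition 3

Rows 1–4 lie between $\rho$ and a multiple of $\rho$. Rows 5–8 and 10–12 are positively homogeneous functions of $\Pi X$, continuous and positive for $\Pi X\ne0$. All these indices are therefore regular. Row 9 is treated below. The symmetries claimed for each row are evident from its formula.

In rows 1–3 it suffices to examine A2–A4, A6 and A7, since the failure of A7 implies that of A8 and A9 by R4 and R5.

**Row 1.** Both factors are non-negative and satisfy A3 and A4. Comparing $W$ with $gW$ shows that the axioms in $T$ fail. A7 fails because $N_T(W+C)$ is unbounded for $C\in\mathcal C$.

**Row 2.** The index is the minimum of $2\rho$ and $\rho+(1-\lVert X\rVert)_+$, and both satisfy A4 by (1). If $\lVert X\rVert=1$ and $0<\rho(X)\le\frac13$, then $I(\frac34X)=\frac32\rho(X)>I(X)$, so A3 fails. A7 fails because $I=2\rho$ near $0$ and $I=\rho$ for $\lVert X\rVert\ge1$.

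**Row 3.** Homogeneity gives A3. Fix $C\in\mathcal C$ with $c_{12}\ne0$. Along $C+sE_{12}$, the ratio $\rho/\lVert X\rVert$ tends to $0$ as $s\downarrow0$ and to $\sqrt{n-2}$ as $s\to\infty$. Choose $0<s<s'$ with the ratio below $\frac12$ at $s$ and above $\frac12$ at $s'$. For large $M$ these points violate A4. Then A7 fails by R1.

**Row 4.** A7 holds. The value is 6 at $\rho=2$ and 3 at $\rho=3$, so A3 and A4 fail. Then A8 and A9 fail by R2 and R5.

**Row 9.** A7 holds. Take $\eta>0$ smaller than the distance from the orbit of $W$ to the union of the lines $\mathbb R\,\Pi E_{pq}$. In particular $\eta<1$. The added term is bounded and vanishes for $\lVert\Pi X\rVert\le1-\eta$, so the index is regular. The term vanishes at every $C+sE_{pq}$, so A4 holds. For large $M$,

$$I(W)=\rho(W)+M\eta>2\rho(W)=I(2W).$$

So A3 fails, and with it A8 and A9.

The remaining rows satisfy A3 and A7, and hence A4. Rows 5, 6, 8, 10 and 12 are convex, and rows 6 and 7 satisfy A9. It remains to exhibit the violations.

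**Rows 5 and 8.** These indices are not even, so A6 and A9 fail. In row 5, A2 fails by R7.

**Row 6.** The values at $E_{12}$ and $E_{14}$ differ.

**Row 7.** The value is $(n-2)^2$ at $E_{12}$ and at $E_{34}$, and $2(n-2)^2$ at their midpoint.

**Row 10.** The matrices $E_{13}\pm E_{24}$ differ by a relabelling, and both have all $\lvert t_{ijk}\rvert=1$. Their values are 2 and 4.

**Row 11.** The values at $E_{12}$ and $E_{12}+E_{34}$ are $1/\sqrt2$ and $1/2$, so A9 fails. Then A8 fails by R6.

**Row 12.** The entries of a consistent matrix sum to zero along any cycle. So, in Example 1, $I(X^*)\ge5$, while $I(Y^*)\le4$. ∎

### Proof of Corollary 2

Rules R1–R5 hold in each order, and hence for indices on all orders. Conversely, take a pattern for A1–A9 obeying them. Let $J$ be the unbounded index of order 5 constructed for it in the proof of Theorem 1. We define an index $I_n$ in each order.

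If A1 is true, then $J$ is regular, or regular with a jump added at a positive value, or as in case (a). In each case $\rho/c\le J\le c\rho$ for some $c\ge1$. Put $I_3=I_4=\rho/c$, $I_5=J$, and $I_n=c\rho$ for $n\ge6$.

If A1 is false, put $I_3=I_4=0$, $I_5=2+\arctan J$, and $I_n=4+\rho$ for $n\ge6$.

In both cases the orders other than 5 satisfy A2–A9, so the pattern is realized. A11 holds because $\rho$ does not increase on passing to a principal submatrix. To violate A11 and change nothing else, replace $I_3$ by $M\rho$ with $M>I_5(E_{12})$. All these indices are unbounded, and applying $\arctan$ adds A10. The count is $4\cdot172=688$. ∎

### Proof of Theorem 2

Call $h:V\to[0,\infty)$ *isotone* if it vanishes on $\mathcal C$ and

$$h(X+\lambda D)\ge h(X)\qquad\text{for all }X\notin\mathcal C,\ D\in\Delta(X),\ \lambda\ge0 .$$

For such $X$, $D$ and $\lambda$,

$$\Pi D=\Pi X,\qquad \rho(X+\lambda D)=(1+\lambda)\rho(X),\qquad (1+\lambda)D\in\Delta(X+\lambda D). \tag{3}$$

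For a continuous index, the restriction $c_{pq}\ne0$ in A4 can be dropped by taking limits. So an index is admissible exactly when it is continuous, $G$-invariant, isotone and positive off $\mathcal C$.

**Step 1: necessity.** Any point of $X+\Gamma(X)$ is reached by passing from $X$ to some $bX$ with $b\ge1$, and then adding non-negative multiples of the outliers of $X$ one at a time. Each intermediate matrix is congruent modulo $\mathcal C$ to a positive multiple of $X$. So every outlier of $X$ is a positive multiple of an outlier of that matrix, and an isotone function does not decrease at any stage.

Thus $X\preceq Y$ implies $I(X)\le I(Y)$ for every admissible $I$. In particular, statements 2 and 3 each imply statement 1.

**Step 2: separation.** Let $\mathcal H$ be the class of smooth isotone functions that vanish on $\{\rho\le\eta\}$ for some $\eta>0$. It is closed under sums, products and the action of $G$. It is also closed under $h\mapsto\theta\circ h$, where $\theta\ge0$ is smooth and non-decreasing with $\theta(0)=0$.

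We claim that *if $X\not\preceq Y$, then some $G$-invariant $h\in\mathcal H$ has $h(X)>0=h(Y)$.*

Here $X$ is inconsistent, and $Y$ lies outside the closed convex set $X+\Gamma(X)$. So there is a linear form $\ell$ with $\ell\ge0$ on $\Gamma(X)$ and $\ell(Y)<\ell(X)$. Adding a small positive multiple of $\langle\Pi X,\cdot\rangle$, which is positive on $\Delta(X)$, we may assume $\ell(X)>0$.

For $U\notin\mathcal C$, put $\omega(U)=\Pi U/\lVert\Pi U\rVert$. Choose three smooth non-negative functions:

- $\chi$ on $Z$, positive at $\omega(X)$ and zero at those points $\omega(\pm E_{pq})$ that differ from $\omega(X)$;
- $\varphi$ on $\mathbb R$, non-decreasing and zero exactly on $(-\infty,\ell(Y)_+]$;
- $\psi$ on $\mathbb R$, non-decreasing and zero exactly on $(-\infty,\rho(X)/2]$.

Define

$$h_Y(U)=\chi(\omega(U))\,\varphi(\ell(U))\,\psi(\rho(U)),$$

with $h_Y=0$ on $\mathcal C$. This function is smooth, positive at $X$ and zero at $Y$.

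To check that it is isotone, let $h_Y(U)>0$ and $D\in\Delta(U)$. By (3), adding $\lambda D$ preserves $\omega$ and does not decrease $\rho$. So it suffices to show $\ell(D)\ge0$. If $D=U$, this follows from $\varphi(\ell(U))>0$. If $D$ is an outlier, then $\omega(D)=\omega(U)$ is a point $\omega(\pm E_{pq})$ at which $\chi\ne0$, so it equals $\omega(X)$. A positive multiple of $D$ is then an outlier of $X$, and again $\ell(D)\ge0$.

The same construction applies to each $gY$. The product $h_0=\prod_gh_{gY}$ is positive at $X$ and vanishes on the orbit of $Y$. So $h=\sum_gh_0\circ g$ proves the claim.

For small $\varepsilon>0$, the admissible index $h+\varepsilon\rho$ is larger at $X$ than at $Y$. This completes the proof of the first assertion.

**Step 3: smooth approximation.** Assume statement 1. We may add $0$ to $K$, with $f(0)=0$. Fix $\varepsilon>0$, and for integers $j\ge0$ consider the compact sets

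$$K_j^-=\{f\le j\varepsilon\},\qquad K_j^+=\{f\ge(j+1)\varepsilon\}.$$

If $X\in K_j^+$ and $Y\in K_j^-$, then $X\not\preceq Y$. Step 2, followed by a suitable $\theta$, gives an invariant member of $\mathcal H$ that is positive at $X$ and zero near $Y$.

By compactness, a finite product of these is positive at $X$ and zero on $K_j^-$. A finite sum of such products is positive on $K_j^+$ and zero on $K_j^-$. Composing with another $\theta$, we obtain an invariant $e_j\in\mathcal H$ with values in $[0,1]$, equal to 0 on $K_j^-$ and to 1 on $K_j^+$. Take $e_j=0$ when $K_j^+$ is empty.

Put $h=\varepsilon\sum_je_j$. If $k\varepsilon\le f(X)<(k+1)\varepsilon$, then $k\varepsilon\le h(X)\le(k+1)\varepsilon$. Thus $h\in\mathcal H$ is invariant and $\lvert h-f\rvert\le\varepsilon$ on $K$.

**Step 4: statement 1 implies statement 2.** Let $h_k$ be given by Step 3 with $\varepsilon=2^{-k}$. Put $J_1=h_1$ and

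$$J_{k+1}=\max\big\{J_k-2^{1-k},\ \min\{h_{k+1},\,J_k+2^{1-k}\}\big\}.$$

By induction, each $J_k$ is continuous, invariant and isotone, and equals $h_k$ on $K$. Also $\lvert J_{k+1}-J_k\rvert\le2^{1-k}$ on $V$. The uniform limit $J$ is therefore continuous, invariant and isotone, and it extends $f$.

To obtain positivity, put

$$\kappa(r)=\min_{X\in K}\big(f(X)+(r-\rho(X))_+\big).$$

This function is continuous and non-decreasing, with $\kappa(0)=0$ and $\kappa(\rho(X))\le f(X)$ on $K$. It is positive for $r>0$, because $f(X)=0$ forces $\rho(X)=0$. Hence $\max\{J,\kappa\circ\rho\}$ is an admissible extension of $f$.

**Step 5: statement 1 implies statement 3.** By Step 3, it suffices to approximate an invariant $h\in\mathcal H$ on $K$. Write $u=\lVert X\rVert$, $v=\rho(X)$ and $m=u+v$. Choose $R\ge1$ with $K\subseteq\{m\le R\}$.

For $X\notin\mathcal C$, $D\in\Delta(X)$ and smooth $\xi$, put $\mathcal L\xi=2\xi+\partial_D\xi$, where $\partial_D$ is the derivative along $D$ at $X$. Inequalities involving $\mathcal L$ are meant for all such $X$ and $D$. By (3), $\partial_Dv=v$, so

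$$\partial_D(v^2\xi)=v^2\mathcal L\xi. \tag{4}$$

By (1), $\lVert D\rVert\le v$ for an outlier, and so $\lVert D\rVert\le m$ in every case.

Fix $\varepsilon>0$. The function $\xi=h/v^2+\varepsilon$, set equal to $\varepsilon$ on $\mathcal C$, is smooth and invariant. It satisfies $\xi\ge\varepsilon$ and, by (4), $\mathcal L\xi\ge2\varepsilon$.

A smooth function and its gradient can be approximated simultaneously on a compact set by a polynomial and its gradient. After averaging over $G$, we obtain an invariant polynomial $\zeta$ with

$$\lvert\zeta-\xi\rvert\le\varepsilon/2,\qquad\lVert\nabla\zeta-\nabla\xi\rVert\le\varepsilon/(6R)\qquad\text{on }\{m\le3R\}.$$

On this set $\zeta>0$ and $\mathcal L\zeta>0$. Outside it, $\lvert\zeta\rvert$ and $\lvert\mathcal L\zeta\rvert$ are at most $cm^d$ for some constants $c$ and $d$.

We correct $\zeta$ at infinity by means of

$$H=(u+v)^{2k}+(u-v)^{2k}.$$

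This is a polynomial in $u^2$ and $v^2$ with non-negative coefficients. It is therefore an invariant polynomial in $X$, and $m^{2k}\le H\le2m^{2k}$.

We show that $\mathcal LH\ge H$. For $D=X$, we have $\partial_DH=2kH$. For an outlier $D$, we have $\partial_Du\ge-v$, and so

$$\partial_DH\ge v\Big(\frac{\partial H}{\partial v}-\frac{\partial H}{\partial u}\Big)=-4kv(u-v)^{2k-1}\ge-H .$$

The last inequality is trivial if $u\le v$. Otherwise $4kv(u-v)^{2k-1}$ is one term of the binomial expansion of $((u-v)+2v)^{2k}\le H$.

For all large $k$, we have $(m/(2R))^{2k}>cm^d$ whenever $m\ge3R$. Then $\zeta+H/(2R)^{2k}$ and its image under $\mathcal L$ are positive everywhere. By (3) and (4), the polynomial

$$Q=v^2\big(\zeta+H/(2R)^{2k}\big)$$

is isotone, and hence admissible. On $K$,

$$\lvert Q-h\rvert\le R^2\big(\tfrac32\varepsilon+2\cdot4^{-k}\big),$$

which can be made arbitrarily small.

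**Step 6: finite sets.** The positive functions on $K$ satisfying the strict inequalities form an open subset of $\mathbb R^K$. By Step 5, it lies in the closure of the convex set of restrictions of admissible polynomials. In finite dimension a convex set contains the interior of its closure. This proves sufficiency.

Conversely, let $Q$ be an admissible polynomial, $X\notin\mathcal C$ and $D\in\Delta(X)$. The polynomial $\lambda\mapsto Q(X+\lambda D)$ is zero at $-1$, positive at $0$ and non-decreasing for $\lambda\ge0$. It is therefore strictly increasing for $\lambda\ge0$. If $X\preceq Y$ and the orbits differ, at least one move in Step 1 is non-trivial, so $Q(X)<Q(Y)$. ∎

### Proof of Proposition 4

Eigenvalues are unchanged by transposition and by similarity through permutation or positive diagonal matrices. So $CI$ satisfies A2, A6 and A7. Kingman (1961) proved that the Perron eigenvalue is log-convex in a parameter whenever the entries are. Applied along segments of $V$, this gives A8. For $n\le4$, R6 now gives A9.

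For $n\ge5$, take the matrices of Example 1 and $b>\ln n$. The matrix $(e^{bx^*_{ij}})$ dominates entrywise the matrix of a 5-cycle with weights $e^{5b}$, so its Perron eigenvalue is at least $e^{5b}$. The row sums of $(e^{by^*_{ij}})$ are at most $ne^{4b}<e^{5b}$. Hence $CI(bX^*)>CI(bY^*)$, and A9 fails. ∎

### Proof of Proposition 5

**Index $NI_n^\sigma$.** Fix a pair $\{i,j\}$, and let $x=\ln a_{ij}$ and $y=\ln(w_i/w_j)$. Passing to $bX$ multiplies both by $b$. The two entries of the pair then contribute

$$\max\big\{\lvert e^{bx}-e^{by}\rvert,\ \lvert e^{-bx}-e^{-by}\rvert\big\}=2e^{b\lvert x+y\rvert/2}\sinh\big(b\lvert x-y\rvert/2\big).$$

This is non-decreasing in $b>0$, and so is the maximum over all pairs.

**Index $GW$.** In order 3 the two priority vectors coincide (Crawford and Williams, 1985). For $z>1$, start from the consistent matrix with $a_{12}=z^{-5}$, $a_{13}=z$ and $a_{23}=z^6$. Replace $a_{12}$ by $z^k$, where $k\in\{1,4\}$. This corresponds to $\delta=-k/5$; negative exponents are allowed in the original A4.

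As $z\to\infty$, the normalized columns tend to the unit vectors $\mathbf e_1,\mathbf e_1,\mathbf e_2$. The row products are $z^{k+1}$, $z^{6-k}$ and $z^{-7}$. So $\bar w\to\mathbf e_2$ for $k=1$, and $\bar w\to\mathbf e_1$ for $k=4$. The index tends to $4/3$ and $2/3$, respectively. For large $z$, the larger perturbation therefore receives the smaller value. ∎
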